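\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[hmargin=2.5cm,vmargin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\cav}{cav}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}

\title{Bayesian Persuasion with Mediators:\\ A Short Proof Using Decoys}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arieli, Babichenko, and Sandomirskiy showed that a sender who reaches a receiver through one strategic mediator obtains a constrained concavification of her utility. We give a short, self-contained proof under their assumptions: finitely many states, a continuous indirect utility for the mediator, and a bounded upper semicontinuous one for the sender. The constraint comes from a single deviation, in which the mediator hides her message among independent decoys. For several mediators, under their tie-breaking rule, a brief induction gives their recursive formula for $\varepsilon$-equilibria, and for exact equilibria whenever one exists. Contrary to their claim, an exact equilibrium obeying this rule need not exist with two mediators, even if all utilities are continuous.
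\end{abstract}

\section{Introduction}

In Bayesian persuasion (Aumann and Maschler~\cite{AM}; Kamenica and Gentzkow~\cite{KG}), the value of a sender who addresses a receiver directly is the concavification of her indirect utility. Arieli, Babichenko, and Sandomirskiy~\cite{ABS} asked what becomes of this formula when the message must travel along a chain
$$S\to M_1\to\ldots\to M_n\to R,$$
in which every mediator has her own preferences and can commit to garbling what she hears.

Their main theorem concerns one mediator and a finite state space $\Omega$. Suppose that the mediator's indirect utility is continuous and that the sender's is bounded and upper semicontinuous. Then the sender's value is still a concavification, but she may only use collections of $|\Omega|$ posteriors that are \emph{affine dominating}: whatever the weights, the mediator does not gain by merging these posteriors into their average. The goal of this paper is a simpler proof of this theorem (Theorem~\ref{th_one}), including the existence of an optimal equilibrium.

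The difficulty lies in the upper bound. An equilibrium may induce a continuum of posteriors, each of probability zero, and then merging finitely many of them changes nobody's payoff. The proof in~\cite{ABS} deals with this by approximation. It takes a measure that violates affine domination, replaces it by a finitely supported one, spreads the atoms over small neighborhoods to obtain a bounded density, and splits the result off the equilibrium distribution. It then reduces the number of posteriors by Bauer's maximum principle and Winkler's description of extreme measures~\cite{Winkler}. To obtain an optimal equilibrium, it also relies on weak compactness of the set of distributions that the mediator does not want to garble.

We use one explicit deviation instead. The mediator puts the posterior she was going to induce at a random place in a list, fills the other places with independent fake posteriors, and shows the list to the receiver. She points to the real entry only if, given the list, doing so is weakly good for her. Her gain is \emph{exactly} the expected violation of affine domination by a random list, so in equilibrium there is no violation. Carath\'eodory's theorem and a finite linear program then complete the upper bound. The argument needs no approximation, no extreme points of sets of measures, and no topological property of the set of ungarbled distributions.
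\smallskip

For $n$ mediators, \cite{ABS} gives a recursive formula under the rule that a mediator forwards her signal whenever forwarding is an ($\varepsilon$-)best reply. Theorem~\ref{th_n} derives it from one short induction, for bounded measurable utilities. The formula holds for $\varepsilon$-equilibria with any $\varepsilon>0$, and for exact equilibria provided that one exists. It is also claimed in~\cite{ABS} that continuity guarantees existence for every $n$. We do not prove that claim, because it is false: Example~\ref{ex} has two states, two mediators, continuous utilities, and no exact equilibrium obeying the rule.

\subsection{Related work}

\paragraph{Mediated persuasion.} The model and both value formulas are due to~\cite{ABS}, as is the plan of first constraining the support of the belief distribution and then shrinking it. We use none of their lemmas. Mylovanov and Zapechelnyuk~\cite{MZ} also reduce a game with one garbling follower to a constrained problem for the first mover. Mahzoon~\cite{Mahzoon} obtained a recursive characterization for chains independently of~\cite{ABS}, with finitely many actions. Li and Norman~\cite{LN} use an analogous recursion for senders who add information. Our induction for $n$ mediators is a condensed form of this known reasoning.

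\paragraph{Rationally inattentive receivers.} Lipnowski, Mathevet, and Wei~\cite{LMW,LMW2} prove that a principal facing an agent who garbles has an optimal policy that is not garbled and has affinely independent support. As noted in~\cite{ABS}, this gives another route to the one-mediator theorem. That route passes through an analysis of the Blackwell order and of the garbling correspondence on the space of belief distributions, carried out in the online appendix of~\cite{LMW}.

\paragraph{Hiding a draw among samples.} Inserting a real draw at a random position among independent samples is a known device in algorithm design. Hartline, Kleinberg, and Malekian~\cite{HKM} use it to build incentive-compatible mechanisms, and Dughmi and Xu~\cite{DX} use it to compute signaling schemes from samples of the prior. Our contribution is to use it as a deviation that tests affine domination. The use of Carath\'eodory's theorem to bound the number of signals is standard in persuasion~\cite{KG}.

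\section{Model}

We use the model of~\cite{ABS}. A state $\omega$ is drawn from a prior $p$ on $\Omega=\{1,\ldots,d\}$. The sender is agent $0$, the mediators are agents $1,\ldots,n$, and the receiver is agent $n+1$. The sender observes $\omega$, and every other agent observes only the signal of her predecessor. A \emph{policy} is a Markov kernel from the signals an agent may observe to a measurable space of her choice. She \emph{forwards} if she passes on her signal unchanged.

Agents $0,\ldots,n$ publicly commit to policies, in this order. A \emph{history} for an agent is the list of her predecessors' policies, and her strategy assigns a policy to each history. After the commitments, the signals are drawn and the receiver acts. Payoffs depend on her action and on the state.

Given $\varepsilon\geq0$ and the strategies of an agent's successors, a policy is an \emph{$\varepsilon$-best reply} at a history if no other policy raises the agent's payoff by more than $\varepsilon$. A strategy profile is an \emph{$\varepsilon$-equilibrium} if agents $0,\ldots,n$ choose $\varepsilon$-best replies at all histories. It is \emph{refined} if each mediator forwards whenever forwarding is an $\varepsilon$-best reply. This is the tie-breaking rule of~\cite[Definition~A.2]{ABS}. For $\varepsilon=0$ we drop the prefix, so an equilibrium is a subgame perfect equilibrium.

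\subsection{Indirect utilities and technical assumptions}

An agent's \emph{belief} is the conditional distribution of $\omega$ given her signal. It is a random point of $\Delta(\Omega)$ with mean $p$. As in~\cite{ABS}, we fix a reply of the receiver that depends only on her belief. If that belief has distribution $\mu$, then agent $i$ gets $\E_\mu[v_i]=\int v_i\,\mathrm{d}\mu$, where $v_i\colon\Delta(\Omega)\to\mathbb{R}$ is her \emph{indirect utility}. These functions are the primitives, and they are always bounded and Borel measurable. We write $v_S=v_0$, and $v_M=v_1$ if $n=1$.

\begin{assumption}\label{as}
The mediators' indirect utilities are continuous, and the sender's is bounded and upper semicontinuous.
\end{assumption}

For distributions $\nu,\mu$ on $\Delta(\Omega)$, write $\nu\preceq\mu$ if there are random beliefs $X\sim\nu$ and $Y\sim\mu$ with $\E[Y\mid X]=X$. An agent whose belief has distribution $\mu$ can give her successor exactly the belief distributions $\nu\preceq\mu$; see Appendix~\ref{app_blackwell}.

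\section{One Mediator}

\begin{definition}
Beliefs $q_1,\ldots,q_d\in\Delta(\Omega)$, not necessarily distinct, are \emph{affine dominating} for a function $v$ if
$$v\Big(\sum_{k=1}^d\alpha_kq_k\Big)\leq\sum_{k=1}^d\alpha_kv(q_k)\qquad\text{for all }\alpha\in\Delta(\Omega).$$
\end{definition}

Let $D$ be the set of tuples that are affine dominating for $v_M$, and put
\begin{equation}\label{eq_cavD}
\cav_D[v_S](p)=\max\Big\{\sum_{k=1}^d\alpha_kv_S(q_k)\ \Big|\ (q_1,\ldots,q_d)\in D,\ \alpha\in\Delta(\Omega),\ \sum_{k=1}^d\alpha_kq_k=p\Big\}.
\end{equation}
Under Assumption~\ref{as} the maximum exists. Indeed, the feasible set of pairs $(q,\alpha)$ is non-empty (take every $q_k=p$) and compact, and the objective is upper semicontinuous.

\begin{theorem}[{\cite[Theorem~3.2]{ABS}}]\label{th_one}
Let $n=1$ and let Assumption~\ref{as} hold. For every prior $p$, the sender's optimal equilibrium payoff is $\cav_D[v_S](p)$. No equilibrium gives her more, and some refined equilibrium gives her exactly this payoff.
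\end{theorem}

The proof is in Appendix~\ref{app_one}. The optimal equilibrium is built from a maximizer $(q,\alpha)$ in~\eqref{eq_cavD}: the sender's signal $k$ has probability $\alpha_k$ and induces the belief $q_k$.

\begin{corollary}\label{cor}
Under the same assumptions, there is a sender-optimal equilibrium in which the sender uses at most $d$ signals and the mediator forwards them.
\end{corollary}

Here is the idea of the upper bound. Let $\mu$ be the equilibrium distribution of the receiver's belief, and fix weights $\alpha$. The mediator draws a position $K$ according to $\alpha$ and writes there the belief she was about to induce. She fills the other $d-1$ positions with independent draws from $\mu$. Whatever $K$ is, the list $(X_1,\ldots,X_d)$ is an independent sample from $\mu$, so it says nothing about $K$. A receiver who sees only the list therefore believes $\sum_k\alpha_kX_k$, while one who is also told $K$ believes $X_K$.

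If the mediator always tells $K$, she gets her equilibrium payoff. If she withholds $K$ on those lists where this helps her, she gains
$$\E\bigg[\max\Big\{0,\ v_M\Big(\sum_k\alpha_kX_k\Big)-\sum_k\alpha_kv_M(X_k)\Big\}\bigg].$$
In equilibrium this gain is zero for every $\alpha$, which forces all tuples from the support of $\mu$ to lie in $D$. On that support the sender is left with an ordinary concavification problem, for which $d$ posteriors suffice.

\section{More Than One Mediator}

With several mediators, a deviation matters only through what the later mediators make of it. The constraints are therefore recursive.

\subsection{The value for a sequence of mediators}

Fix $\varepsilon\geq0$. Let $\M_{n+1}^\varepsilon$ be the set of all distributions on $\Delta(\Omega)$, and for $i=n,\ldots,1$ put
$$\M_i^\varepsilon=\Big\{\mu\in\M_{i+1}^\varepsilon\ \Big|\ \E_\mu[v_i]\geq\E_\nu[v_i]-\varepsilon\ \text{ for all }\nu\in\M_{i+1}^\varepsilon\text{ with }\nu\preceq\mu\Big\}.$$
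Each of these sets contains the point mass at $p$. Define
\begin{equation}\label{eq_cavM}
\cav_{\M_1^\varepsilon}[v_S](p)=\sup\big\{\E_\mu[v_S]\ \big|\ \mu\in\M_1^\varepsilon\text{ has mean }p\big\}.
\end{equation}

\begin{theorem}[{cf.\ \cite[Theorems~4.2, C.1, and D.1]{ABS}}]\label{th_n}
Let $n\geq1$, let the indirect utilities be bounded and Borel measurable, and let $p$ be any prior.
\begin{enumerate}
\item[(i)] For $\varepsilon>0$, refined $\varepsilon$-equilibria exist, and the supremum of the sender's payoff over them is $\cav_{\M_1^\varepsilon}[v_S](p)$.
\item[(ii)] For $\varepsilon=0$, if a refined equilibrium exists, then the supremum in~\eqref{eq_cavM} is attained, and every refined equilibrium gives the sender $\cav_{\M_1^0}[v_S](p)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app_n}. For $n=1$ under Assumption~\ref{as}, Theorem~\ref{th_one} supplies the equilibrium required in~(ii), and hence $\cav_{\M_1^0}[v_S]=\cav_D[v_S]$.

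For $n\geq2$, existence is deduced in~\cite{ABS} from the assertion that continuity makes the sets $\M_i^0$ closed. The next example shows that both closedness and existence can fail, so the proviso in~(ii) cannot be removed.

\begin{example}[No refined equilibrium with two mediators]\label{ex}
There are two states, beliefs are identified with points of $[0,1]$, and $p=\frac14$. Let
$$v_S(q)=q^2,\qquad v_1(q)=\max\big\{0,\ \big(q-\tfrac12\big)\big(\tfrac34-q\big)\big\},$$
and let $v_2$ be the piecewise linear function with nodes
$$(0,0),\quad\big(\tfrac14,-1\big),\quad\big(\tfrac12,0\big),\quad\big(\tfrac34,0\big),\quad(1,1).$$
These utilities arise if a receiver with quadratic loss reports her belief $a\in[0,1]$ and agent $i$ gets $v_i(a)$. For $0\leq t\leq\frac16$, let $\mu_t$ be the distribution on $\{t,1\}$ with mean $\frac14$. Thus $\mu_0$ is full revelation. Note that $\M_2^0$ consists of the distributions that are stable for $v_2$ in the sense of Appendix~\ref{app_one}.
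\begin{itemize}
\item \emph{Every $\mu_t$ lies in $\M_2^0$.} The chord of $v_2$ between $t$ and $1$ starts at height $-4t>-1$, increases, and has height $(\frac12-3t)/(1-t)\geq0$ at $\frac12$. So it lies weakly above the graph at each node in $[t,1]$, and hence on all of $[t,1]$. Lemma~\ref{lm_converse} applies.

\item \emph{For $t>0$, $\mu_t$ lies in $\M_1^0$.} Let $\nu\in\M_2^0$ and $\nu\preceq\mu_t$. Then $\nu$ is supported in $[t,1]$ and has mean $\frac14$, so its support contains some $x\in[t,\frac14]$, where $v_2(x)<0$. If the support also contained some $y\in(\frac12,\frac34)$, the chord between $x$ and $y$ would be negative at $\frac12$, where $v_2=0$. This contradicts Lemma~\ref{lm_decoy}. Hence $\E_\nu[v_1]=0=\E_{\mu_t}[v_1]$.

\item \emph{$\mu_0$ does not lie in $\M_1^0$.} Let $\nu\preceq\mu_0$ be the distribution on $\{0,\frac58\}$ with mean $\frac14$. The function $v_2$ vanishes at these two points and is non-positive between them, so $\nu\in\M_2^0$ by Lemma~\ref{lm_converse}. But $\E_\nu[v_1]>0=\E_{\mu_0}[v_1]$.
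\end{itemize}
Since $\mu_t\to\mu_0$ as $t\to0$, the set $\M_1^0$ is not closed. Since $q^2\leq q$, a distribution with mean $\frac14$ gives the sender at most $\frac14$, with equality only for $\mu_0$. On the other hand, $\E_{\mu_t}[v_S]=(1-3t)/4$. Thus the supremum in~\eqref{eq_cavM} equals $\frac14$ and is not attained. By Theorem~\ref{th_n}(ii), there is no refined equilibrium.
\end{example}

The example leaves open which conditions on the utilities guarantee a refined equilibrium for $n\geq2$. It also remains to be seen whether the decoy argument can say anything about the number of signals needed in that case.

\appendix

\section{Blackwell's Order}\label{app_blackwell}

The following facts are classical~\cite{Blackwell,AM}. We include their proofs for completeness.

\begin{lemma}\label{lm_blackwell}
Suppose that the belief of the sender or of a mediator has distribution $\mu$.
\begin{enumerate}
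\item[(a)] Whatever policies she and her successors use, the belief of any later agent has a distribution $\nu\preceq\mu$.
\item[(b)] She can give the next agent any belief distribution $\nu\preceq\mu$. For the sender, these are all the distributions with mean $p$.
\item[(c)] The relation $\preceq$ is transitive, and $\{\nu\mid\nu\preceq\mu\}$ is weakly compact.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y$ be the agent's belief.

(a) A later signal $s$ is independent of $\omega$ given her own signal. By the tower property, $s$ induces the belief $X=\E[Y\mid s]$, and so $\E[Y\mid X]=X$.

(b) Take a joint law of $(X,Y)$ witnessing $\nu\preceq\mu$. The agent announces a draw $X$ from the conditional law given $Y$, and the next agent's belief is $\E[Y\mid X]=X$. The sender's belief is $Y=\delta_\omega$. For any $\nu$ with mean $p$, a witness is obtained by drawing $X\sim\nu$ and then $\omega\sim X$.

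(c) Given witnesses $(X',X)$ and $(X,Y)$, join them so that $X'$ and $Y$ are independent given $X$. Then $\E[Y\mid X']=\E[X\mid X']=X'$, which proves transitivity. Next, the joint laws on $\Delta(\Omega)^2$ with $Y\sim\mu$ and $\E[(Y-X)h(X)]=0$ for all continuous $h$ form a weakly closed, hence compact, set. Their $X$-marginals are exactly the distributions $\nu\preceq\mu$.
\end{proof}

\section{Proof of Theorem~\ref{th_one}}\label{app_one}

Call a distribution $\mu$ \emph{stable} for $v$ if $\E_\nu[v]\leq\E_\mu[v]$ for all $\nu\preceq\mu$. Lemma~\ref{lm_decoy} is the decoy argument, Lemma~\ref{lm_converse} is its easy converse, and Lemma~\ref{lm_cara} reduces the number of posteriors.

\begin{lemma}\label{lm_decoy}
If $\mu$ is stable for a continuous function $v$, then any $q_1,\ldots,q_d\in\supp\mu$ are affine dominating for $v$.
\end{lemma}

\begin{proof}
Fix $\alpha\in\Delta(\Omega)$ and put $g(x_1,\ldots,x_d)=v\big(\sum_k\alpha_kx_k\big)-\sum_k\alpha_kv(x_k)$. Let $L=(X_1,\ldots,X_d)$ be an independent sample from $\mu$, and let the index $K\sim\alpha$ be independent of $L$. Then $X_K\sim\mu$. Define
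$$X=\begin{cases}\sum_k\alpha_kX_k&\text{if }g(L)>0,\\ X_K&\text{otherwise.}\end{cases}$$
This is the conditional expectation of $X_K$ given a message that always contains $L$ and also contains $K$ when $g(L)\leq0$. Hence $\E[X_K\mid X]=X$, and stability gives
$$0\ \geq\ \E\big[v(X)-v(X_K)\big]\ =\ \E\big[\max\{0,g(L)\}\big],$$
where the equality follows by conditioning on $L$. So the open set $\{g>0\}$ is null for the product measure $\mu^{\otimes d}$, and therefore misses its support $(\supp\mu)^d$. As $\alpha$ was arbitrary, the lemma follows.
\end{proof}

\begin{lemma}\label{lm_converse}
If $q_1,\ldots,q_d$ are affine dominating for $v$, then every distribution $\mu$ on these points is stable for $v$.
\end{lemma}

\begin{proof}
Let $Y\sim\mu$ and $\E[Y\mid X]=X$. Given $X$, the belief $Y$ is a lottery over $q_1,\ldots,q_d$ with mean $X$. Hence $v(X)\leq\E[v(Y)\mid X]$. Take expectations.
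\end{proof}

\begin{lemma}\label{lm_cara}
Let $v$ be bounded and upper semicontinuous, and let $\mu$ have mean $p$. Then there are $q_1,\ldots,q_d\in\supp\mu$ and $\alpha\in\Delta(\Omega)$ with $\sum_k\alpha_kq_k=p$ and $\sum_k\alpha_kv(q_k)\geq\E_\mu[v]$.
\end{lemma}

\begin{proof}
The set $H=\{(q,t)\mid q\in\supp\mu,\ \inf v\leq t\leq v(q)\}$ is compact. By Carath\'eodory's theorem its convex hull is compact too, so the hull contains $(p,\E_\mu[v])$, which is the mean of a random point of $H$. Thus there are finitely many $q_j\in\supp\mu$ for which the linear program
$$\text{maximize }\sum_j\beta_jv(q_j)\quad\text{subject to}\quad\beta\geq0,\quad\sum_j\beta_jq_j=p$$
has value at least $\E_\mu[v]$. The program has $d$ equality constraints, and they imply $\sum_j\beta_j=1$. So it has an optimal vertex, with at most $d$ non-zero weights. If there are fewer, repeat a point with weight zero.
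\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_one} and Corollary~\ref{cor}]
\emph{Upper bound.} Take any policy of the sender and any best reply of the mediator, and let $\mu$ be the distribution of the receiver's belief. By Lemma~\ref{lm_blackwell}, the mediator could have induced any $\nu\preceq\mu$ instead, so $\mu$ is stable for $v_M$. Apply Lemma~\ref{lm_cara} to $\mu$ and $v_S$. The resulting tuple lies in $D$ by Lemma~\ref{lm_decoy}, and hence $\E_\mu[v_S]\leq\cav_D[v_S](p)$.

\emph{Equilibrium.} By Lemma~\ref{lm_blackwell}, at each history the mediator maximizes the weakly continuous function $\nu\mapsto\E_\nu[v_M]$ over a compact set, so she has a best reply. Let her forward when this is a best reply, and play any best reply otherwise.

Take a maximizer $(q,\alpha)$ in~\eqref{eq_cavD}. In each state $\omega$ with $p(\omega)>0$, let the sender send signal $k$ with probability $\alpha_kq_k(\omega)/p(\omega)$; in the other states she sends signal $1$. The mediator's belief then has distribution $\sum_k\alpha_k\delta_{q_k}$, which is stable by Lemma~\ref{lm_converse}. So the mediator forwards, and the sender gets $\cav_D[v_S](p)$. By the upper bound, no other policy gives the sender more. This is the required refined equilibrium.
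\end{proof}

\section{Proof of Theorem~\ref{th_n}}\label{app_n}

Fix $\varepsilon\geq0$ and write $\M_i=\M_i^\varepsilon$. Say that mediator $i$ \emph{complies} if, at every history, she chooses an $\varepsilon$-best reply and forwards whenever forwarding is one. An \emph{outcome} is a distribution of the receiver's belief.

\begin{lemma}\label{lm_induction}
Let $0\leq i\leq n$, and suppose that mediators $i+1,\ldots,n$ comply. At any history where agent $i$'s belief has distribution $\mu$:
\begin{enumerate}
\item[(a)] every policy of agent $i$ leads to an outcome in $R=\{\nu\in\M_{i+1}\mid\nu\preceq\mu\}$;
\item[(b)] a policy that gives agent $i+1$ a belief distribution $\nu\in R$ leads to the outcome $\nu$.
\end{enumerate}
Consequently, by Lemma~\ref{lm_blackwell}(b), the outcomes that agent $i$ can bring about are exactly those in $R$.
\end{lemma}

\begin{proof}
For $i=n$ this is Lemma~\ref{lm_blackwell}(a). Assume the statement for some $i\geq1$, and let mediator $i$ comply as well. Consider a history where her belief has distribution $\mu$, and let $\rho\in R$ be the outcome of her strategy. Then $\E_\rho[v_i]\geq\E_\nu[v_i]-\varepsilon$ for all $\nu\in R$. By transitivity, $R$ contains every $\nu\in\M_{i+1}$ with $\nu\preceq\rho$, so $\rho\in\M_i$. Together with Lemma~\ref{lm_blackwell}(a), this proves~(a) for agent $i-1$.

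If $\mu\in\M_i$, then $\mu\in R$, and forwarding leads to the outcome $\mu$. By the definition of $\M_i$, forwarding is an $\varepsilon$-best reply, so mediator $i$ forwards and $\rho=\mu$. This proves~(b) for agent $i-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_n}]
Let $W$ be the supremum in~\eqref{eq_cavM}. If all mediators comply, Lemma~\ref{lm_induction} with $i=0$ shows that the sender chooses among exactly the outcomes in $\M_1$ with mean $p$. So the payoffs available to her have supremum $W$. For $\varepsilon=0$, her equilibrium policy must attain this supremum, which proves~(ii).

For $\varepsilon>0$, payoffs are bounded, so $\varepsilon$-best replies always exist. Define complying strategies for $i=n,\ldots,1$ in turn: mediator $i$ forwards if this is an $\varepsilon$-best reply, and plays any $\varepsilon$-best reply otherwise. Every policy of the sender with payoff at least $W-\varepsilon$ completes these strategies to a refined $\varepsilon$-equilibrium. Such payoffs come arbitrarily close to $W$, and no refined $\varepsilon$-equilibrium gives more than $W$. This proves~(i).
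\end{proof}

\end{document}
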